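# How much communication does distributed kernel-based gradient descent need?

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze kernel-based gradient descent on local machines that exchange iterates through an arbitrary sequence of doubly stochastic matrices. This covers divide-and-conquer learning, federated averaging and gossip over a network. We prove that the minimax rate is attained, with the step size and stopping time of the centralized algorithm, once the local sample size exceeds an explicit critical value by a logarithmic factor. This value is a weighted sum of collision probabilities of random walks that follow the communication schedule. For periodic schedules on homogeneous networks it is also necessary, up to logarithmic factors. The spectral gap is therefore not the relevant quantity: for regularity $r\le 1$, polylogarithmically many samples per machine suffice on a two-dimensional torus, and federated averaging tolerates almost as many local steps as there are local samples. For $r>1$ a saturation appears, and we determine its order. Unlabeled inputs count fully towards the critical value.

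**Keywords** Learning theory · Distributed learning · Gradient descent · Federated averaging · Gossip · Integral operator

**Mathematics Subject Classification** 68T05 · 62G08 · 68W15

## 1 Introduction

When a sample is spread over many machines, one would like to learn as accurately as from the pooled sample while communicating little. For kernel methods this problem has mostly been studied in the divide-and-conquer setting, where the machines work in isolation and their outputs are averaged once [24, 7, 17, 10]. Lin and Zhou [12] treated gradient descent in this setting. They obtained optimal rates under a restriction on the number of machines, and asked how far it can be relaxed and what unlabeled data can add.

In practice, machines running gradient descent also communicate during training. They average their iterates periodically [14], or with their neighbors in a network [18]. This paper determines how the admissible number of machines depends on that communication.

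Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, and write $K_x=K(\cdot,x)$. A sample of size $N=mn$ is split into subsets $D_1,\dots,D_m$ of size $n$. A *schedule* is a deterministic sequence $W_0,W_1,\dots$ of doubly stochastic $m\times m$ matrices. Starting from $f_0^j=0$, machine $j$ computes

$$
f_{k+1}^j=\sum_{i=1}^m W_k(j,i)\Big[f_k^i-\frac{\beta}{n}\sum_{(x,y)\in D_i}\big(f_k^i(x)-y\big)K_x\Big]. \tag{1}
$$

After $t$ steps the output is

$$
\bar f_t=\frac1m\sum_{j=1}^m f_t^j. \tag{2}
$$

The algorithm of [12] is the case $W_k=I$. Federated averaging uses $J=\mathbf 1\mathbf 1^\top/m$ at every $\tau$-th step and $I$ otherwise. Gossip uses a fixed matrix supported on a graph.

Our first result is an error bound for every schedule and every regularity of the regression function. Our second shows that the resulting condition on $n$ is sharp up to logarithms for a class containing one-shot averaging, federated averaging and lazy gossip on vertex-transitive graphs. Our third shows that unlabeled data can replace communication. The main tool is a factorization of the data-free dynamics through Gramian operators, which requires no symmetry, connectivity or stationarity of the schedule.

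## 2 Main Results

The observations are drawn independently from a probability measure $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $\mathcal H_K$ for the reproducing kernel Hilbert space. The integral operator $Lf=\int f(x)K_x\,d\rho_X$ acts on both spaces. A fixed step size with $\beta\sup_xK(x,x)\le1$ can be absorbed into the kernel, so we take $\beta=1$ and $K(x,x)\le1$.

We assume that, for some $r>0$ and $0<s\le1$,

$$
\int y^2\,d\rho(y|x)\le M^2\qquad(x\in\mathcal X), \tag{3}
$$

$$
f_\rho=L^rh\quad\text{with }h\in L^2_{\rho_X}, \tag{4}
$$

$$
\mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big)\le C_0\lambda^{-s}\qquad(\lambda>0). \tag{5}
$$

The benchmark is the minimax rate $N^{-2r/(2r+s)}$ for the squared error [3]. When $2r+s>1$, centralized gradient descent reaches it after $t_*=\lceil N^{1/(2r+s)}\rceil$ steps [10].

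Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. The schedule enters our bounds through $q_0=1$ and

$$
q_i=\sup_{k,j}\ \max\big\{|W_{k+i-1}\cdots W_ke_j|^2,\ |e_j^\top W_{k+i-1}\cdots W_k|^2\big\}. \tag{6}
$$

Thus $q_i$ is the largest probability that two independent walks, started together and following the schedule forwards or backwards, are on the same machine $i$ steps later. Doubly stochastic matrices are Euclidean contractions, so $q_i$ is nonincreasing. Also $q_i\ge1/m$. Put

$$
G_b=\sum_{i=0}^{t-1}(i+1)^{b-1}q_i,\qquad \omega=\log(eNt), \tag{7}
$$

$$
\theta=\min\{(r-1)_+,\tfrac12\},\qquad a=1-(1-s)\theta. \tag{8}
$$

### 2.1 Optimal learning rates for arbitrary schedules

**Theorem 1** *Assume (3)–(5). For every schedule and every $t\in\mathbb N$ with $n\ge1152\,\omega^5G_1$,*

$$
E\|\bar f_t-f_\rho\|_\rho^2\le C\Big\{t^{-2r}+\frac{t^s}{N}+\omega^4\Big(\frac{G_a}{nt}\Big)^2\Big\}, \tag{9}
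$$

*where $C$ depends only on $M,\|h\|_\rho,C_0,r,s$.*

For $t=t_*$, define the *critical local sample size*

$$
n_c=t_*^{(r-1)_+}\,G_a. \tag{10}
$$

**Corollary 1** *Assume (3)–(5) and let $t=t_*$. If $n\ge1152\,\omega^5n_c$, then*

$$
E\|\bar f_t-f_\rho\|_\rho^2\le CN^{-\frac{2r}{2r+s}}.
$$

### 2.2 Necessity of the critical local sample size

Let $\mathcal P$ be the class of all $(\mathcal X,K,\rho)$ with $K(x,x)\le1$ that satisfy (3)–(5) with $M=2$, $\|h\|_\rho\le1$ and $C_0=3$.

Let $X_0$ be uniform on $\{1,\dots,m\}$, and let $X_k$ move from $j$ to $j'$ with probability $W_k(j',j)$. Denote by $\mathcal R_t$ the expected number of distinct machines among $X_0,\dots,X_{t-1}$.

Call a schedule *homogeneous* if $W_k=W$ when $\tau$ divides $k+1$ and $W_k=I$ otherwise, where:

- $W$ is symmetric and positive semidefinite;
- every power of $W$ has constant diagonal;
- either $\tau\ge2$ or $W(j,j)\ge1/2$.

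The last condition excludes exact averaging at every step, which is the centralized algorithm.

**Theorem 2** *Let $2r+s>1$.*

*(a) For every schedule and every $t$,*

$$
\sup_{\mathcal P}E\|\bar f_t-f_\rho\|_\rho^2\ge\tfrac14\,(2n\mathcal R_t)^{-2r}. \tag{11}
$$

*(b) For each $A>0$ there are $c>0$ and $N_0$, depending only on $A,r,s$, with the following property. If $N\ge N_0$, $t=t_*$, the schedule is homogeneous, and*

$$
\sup_{\mathcal P}E\|\bar f_t-f_\rho\|_\rho^2\le AN^{-\frac{2r}{2r+s}},
$$

*then $n\ge c\,n_c$ when $r\le1$, and $n\ge c\,\omega^{-7r-1}n_c$ when $r>1$.*

The following table gives the resulting thresholds for $n$, up to logarithms, with $t=t_*$ and $2r+s>1$. Gossip is by the lazy simple random walk. The summand $1/m$ in $q_i$ contributes $O(nt^{(r-1)_++a}/N)$ to $n_c$. This is smaller than $n$ by a power of $N$, so it imposes no restriction.

| Schedule | Order of $q_i$ | Threshold, $r\le1$ | Threshold, $r>1$ |
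|---|---|---|---|
| No communication before (2) | $1$ | $t$ | $t^{r-1+a}$ |
| Averaging every $\tau$ steps, $2\le\tau\le t$ | $\mathbf 1_{i<\tau}+1/m$ | $\tau$ | $t^{r-1}\tau^a$ |
| Gossip on a ring | $(i+1)^{-1/2}+1/m$ | $\sqrt t$ | $t^{r+a-3/2}$ |
| Gossip on a torus of fixed dimension $d\ge2$ | $(i+1)^{-d/2}+1/m$ | $1$ | $t^{r-1}$ |

We count as a communication round each step with $W_k\ne I$, and also the final average.

**Corollary 2** *Let $r\le1$ and $2r+s>1$, and let $N$ be large. Federated averaging attains the minimax rate on $\mathcal P$ with $O(1+t_*n^{-1}\log^5N)$ rounds. Every schedule that attains this rate on $\mathcal P$, with any stopping time, uses at least $ct_*/n$ rounds.*

### 2.3 Replacing communication by unlabeled data

Suppose that each machine also holds $n^*-n$ independent inputs drawn from $\rho_X$. As in [4, 5, 12], give these inputs the output $0$, multiply the observed outputs by $n^*/n$, and run (1) on all $n^*$ points. We still write $N=mn$ for the number of labels.

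**Theorem 3** *For this algorithm, Theorem 1, Corollary 1 and Theorem 2 hold with $n$ replaced by $n^*$ and $\omega$ by $\log(emn^*t)$, with $N$ unchanged.*

In particular, enough unlabeled data give the rate $N^{-2r/(2r+s)}$ for every $r>0$, every schedule and every number of machines.

## 3 Related Work and Discussions

**Gossip.** The closest work is that of Richards and Rebeschini [19], who studied (1) for a fixed symmetric matrix with spectral gap $g$. To reach the optimal rate up to logarithms in the centralized number of iterations, they require $r\ge1/2$, $2r+s>2$ and

$$
n\ge\max\big\{m^{2r/s}g^{-(2r+s)},\ m^{(2r+2+s)/(2r+s-2)}\big\}.
$$

A version with random features appears in [20]. On a two-dimensional torus, where $g\asymp1/m$, the condition above is a high power of $m$. For $r\le1$, $2r+s>1$ and large $N$, Corollary 1 asks only for $n\gtrsim\log^6N$. The bounds of [19] hold at each node, whereas ours concern the average (2). That average is a single global operation, whose cost does depend on the network.

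Vogels, Hendrikx and Jaggi [23] argued that the spectral gap misrepresents the role of the network in stochastic optimization. Their effective number of neighbors is closely related to $1/q_i$, and they use it to study admissible step sizes. General time-varying schedules in stochastic optimization are treated in [9].

**Local steps.** Su, Xu and Yang [21] analyzed federated averaging in an RKHS and allowed heterogeneous machines. Their analysis involves a condition number bound that grows linearly in $\tau$ at a fixed step size. For identically distributed data and $r\le1$, Theorem 1 shows that local steps do not affect the rate until $\tau$ is nearly $n$.

**One-shot averaging.** Lin and Cevher [10] proved essentially the sufficient condition $n\gtrsim t_*$ for $r\le1$. For $r>1$ their bound needs $n\gtrsim t_*^{\max\{2,2r-1\}}$. For large $r$, the recent paper [15] needs $n\gtrsim t_*^{r+(1+s)/2}$ up to logarithms. Our threshold for $r\ge3/2$ is $t_*^{r-(1-s)/2}$, which is smaller by a factor $t_*$. Lower bounds for ridge regression with particular kernels are given in [13].

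The first row of the table also answers two conjectures of [12]. The first is that $m\le N^{(2r-1)/(2r+s)}$, that is, $n\gtrsim t_*^{1+s}$, suffices for all $r>1/2$. For the expected error, uniformly over $\mathcal P$, this is true when $r<(3+s)/2$ and false when $r>(3+s)/2$. The second is that unlabeled data yield optimal rates when $f_\rho\notin\mathcal H_K$. Theorem 3 confirms it under (3).

**Methods and scope.** The use of both an empirical and a data-free representation of the error follows [12]. Lemma 1 is in the spirit of Kato's smooth perturbations [8]. Exchanging one sample point is a standard stability argument [2], and Theorem 2(a) uses the classical picture of a random walk among random traps.

Our bounds are in expectation, and the logarithmic factors in the upper and lower bounds do not match. The lower bounds are worst-case over kernels and distributions. They concern algorithm (1), and do not cover momentum or Newton-type corrections such as [11].

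## 4 Error Decomposition Based on Gramian Operators

### 4.1 Two representations

Put $P=I-L$, so that $0\preceq P\preceq I$. Recall that $\|f\|_\rho=\|L^{1/2}f\|_K$ and $\|f\|_\infty\le\|f\|_K$ on $\mathcal H_K$. The data-free iterates are $g_0=0$ and $g_{k+1}=g_k+Ld_k$, where $d_k=f_\rho-g_k=P^kf_\rho$. Spectral calculus gives

$$
\|LP^k\|\le(k+1)^{-1},\qquad \|d_k\|_\rho\le C(k+1)^{-r}. \tag{12}
$$

We work in $\mathbf H=\mathbb R^m\otimes\mathcal H_K$, with $\|Z\|^2=\sum_j\|Z^j\|_K^2$ and $\bar Z=m^{-1}\sum_jZ^j$. Matrices act on the first factor, and $L,P$ act on the second. For an input $x_z$ on machine $j$, let $\mathbf k_z=e_j\otimes K_{x_z}$. Set

$$
\mathbf L=\frac1n\sum_z\mathbf k_z\mathbf k_z^*,\qquad \Delta=\mathbf L-L.
$$

Then $\mathbf L$ is block diagonal, $0\preceq\mathbf L\preceq I$ and $E\mathbf L=L$.

Let $V_l=W_{t-2-l}^\top$. For $0\le l<t$, define operators from $\mathcal H_K$ to $\mathbf H$ by

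$$
U_l^0v=m^{-1/2}\mathbf 1\otimes P^lL^{1/2}v,\qquad U_0=U_0^0,\qquad U_{l+1}=V_l(I-\mathbf L)U_l.
$$

Suppose that $Z_0=0$ and $Z_{k+1}=W_k[(I-\mathbf L)Z_k+\chi_k]$. Unrolling this recursion gives the first representation,

$$
\langle v,L^{1/2}\bar Z_t\rangle_K=m^{-1/2}\sum_{l=0}^{t-1}\langle U_lv,\chi_{t-1-l}\rangle. \tag{13}
$$

For $c\le l$ and $i<l$, put

$$
\Phi(l,c)=V_{l-1}\cdots V_c\otimes P^{l-c},\qquad \Psi(l,i)=V_{l-1}\cdots V_i\otimes P^{l-i-1},
$$

with $\Phi(l,l)=I$. Since $I-\mathbf L=P-\Delta$ and $V_l\mathbf 1=\mathbf 1$, we have the second representation,

$$
U_l=U_l^0-\sum_{i<l}\Psi(l,i)\Delta U_i. \tag{14}
$$

### 4.2 A factorization of the data-free dynamics

Define the positive operator $S_l$ on $\mathbf H$ by

$$
S_l^2=\sum_{c=0}^{l}\Phi(l,c)\Phi(l,c)^*+\sum_{c=l+1}^{t-1}\Psi(c,l)^*\Psi(c,l).
$$

Then $I\preceq S_l^2\preceq tI$. Put

$$
\Lambda(x)=2\sum_{i=0}^{t-1}q_i\|P^iK_x\|_K^2,\qquad |v|_t^2=\langle v,\min\{I,tL\}v\rangle_K. \tag{15}
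$$

Note that $\Lambda(x)\le2G_1K(x,x)$ and $\|L^{1/2}v\|_K\le|v|_t\le\|v\|_K$.

**Lemma 1** *For $0\le l<t$,*

$$
S_lLS_l\preceq2I,\qquad \operatorname{Tr}(S_lLS_l)\le mt,\qquad \|S_l(e_j\otimes K_x)\|^2\le\Lambda(x). \tag{16}
$$

*Moreover, for $i<l$, $b\in\mathbf H$ and $v\in\mathcal H_K$,*

$$
\|S_l^{-1}\Psi(l,i)b\|\le\frac{\|S_ib\|}{l-i},\qquad \|S_l^{-1}U_l^0v\|\le\frac{|v|_t}{l+1}. \tag{17}
$$

*Proof.* Products of the $V_c$ are contractions, so $L^{1/2}S_l^2L^{1/2}\preceq2\sum_{c\ge0}LP^{2c}\preceq2I$. This gives the first bound. The second follows from $S_l^2\preceq tI$ and $K(x,x)\le1$. The third follows from (6) and the monotonicity of $q_i$.

For each of the $l-i$ indices $c\in\{i+1,\dots,l\}$ we have $\Psi(l,i)=\Phi(l,c)\Psi(c,i)$. Averaging over $c$ and applying the Cauchy–Schwarz inequality, we get for every $Y\in\mathbf H$

$$
\langle Y,\Psi(l,i)b\rangle=\frac1{l-i}\sum_{c=i+1}^l\langle\Phi(l,c)^*Y,\Psi(c,i)b\rangle\le\frac{\|S_lY\|\,\|S_ib\|}{l-i}.
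$$

This is the first bound in (17). For the second, average $U_l^0=\Phi(l,c)U_c^0$ over $0\le c\le l$ in the same way, and use $\sum_{c<t}\|U_c^0v\|^2\le|v|_t^2$. □

### 4.3 Comparison of the empirical and data-free dynamics

In the rest of this section, $\varepsilon$ is any number with

$$
\frac{36\,\omega\|\Lambda\|_\infty}{n}\le\varepsilon^2,\qquad \frac1N\le\varepsilon\le\frac1{4\omega}. \tag{18}
$$

Let $\Omega$ be the event that $\|S_l\Delta S_l\|\le\varepsilon$ for all $l<t$.

**Lemma 2** $\operatorname{Prob}(\Omega^c)\le(Nt)^{-5}$.

*Proof.* We use the following Bernstein inequality. Let $Y_z$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose that $\|Y_z\|\le u$, $\|\sum EY_z^2\|\le v$ and $\operatorname{Tr}\sum EY_z^2\le dv$, with $d\ge1$. Then, for $\varepsilon\ge\sqrt v+u/3$,

$$
\operatorname{Prob}\Big(\Big\|\sum_zY_z\Big\|>\varepsilon\Big)\le16\,d\exp\Big(-\frac{\varepsilon^2}{2v+2u\varepsilon/3}\Big).
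$$

This is [22, Theorem 7.7.1], applied to $\pm Y_z$ with a variance majorant of norm $v$ and trace at most $(d+1)v$. See [16] for the passage to Hilbert spaces.

Take $Y_z=n^{-1}S_l(\mathbf k_z\mathbf k_z^*-E\mathbf k_z\mathbf k_z^*)S_l$ and $u=\varepsilon^2/(36\omega)$. By (16), $\|Y_z\|\le u$ and $\sum EY_z^2\preceq uS_lLS_l$. We may therefore take $v=2u$ and $d=mt$. A union bound over $l$ gives $16mt^2e^{-7\omega}\le(Nt)^{-5}$. □

We shall repeatedly use

$$
\sum_{c=1}^{p-1}\frac1{c(p-c)}=\frac2p\sum_{c=1}^{p-1}\frac1c\le\frac{2\omega}{p}\qquad(1\le p\le t+1). \tag{19}
$$

**Lemma 3** *Let $b_i\in\mathbf H$, and let $Q_l=-\sum_{i<l}\Psi(l,i)(\Delta Q_i+b_i)$ for $0\le l<t$. Put $B_l=\sum_{i<l}\|S_ib_i\|/(l-i)$. On $\Omega$,*

$$
\|S_l^{-1}Q_l\|\le2B_l,\qquad \Big\|S_l^{-1}\Big(Q_l+\sum_{i<l}\Psi(l,i)b_i\Big)\Big\|\le4\varepsilon\omega B_l, \tag{20}
$$

*and, for all $v\in\mathcal H_K$,*

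$$
\|S_l^{-1}(U_l-U_l^0)v\|\le\frac{4\varepsilon\omega|v|_t}{l+1}. \tag{21}
$$

*For $\mathbf M=\mathbf L$ and for $\mathbf M=L$,*

$$
\big(E\|\mathbf M^{1/2}(U_l-U_l^0)v\|^2\big)^{1/2}\le\frac{9\varepsilon\omega|v|_t}{l+1},\qquad E\|\mathbf M^{1/2}U_l^0v\|^2=\|LP^lv\|_K^2. \tag{22}
$$

*Proof.* We prove (20) by induction on $l$, starting from $Q_0=0$. By (17), the induction hypothesis and (19),

$$
\Big\|S_l^{-1}\sum_{c<l}\Psi(l,c)\Delta Q_c\Big\|\le2\varepsilon\sum_{i<c<l}\frac{\|S_ib_i\|}{(l-c)(c-i)}\le4\varepsilon\omega B_l.
$$

This is the second bound in (20). The first follows from it, (17) and $4\varepsilon\omega\le1$.

By (14), we may take $Q_l=(U_l-U_l^0)v$ and $b_i=\Delta U_i^0v$. Then $\|S_ib_i\|\le\varepsilon|v|_t/(i+1)$ by (17), and (19) yields (21).

On $\Omega$ we have $S_l\mathbf MS_l\preceq3I$. Everywhere we have $\|\mathbf M^{1/2}(U_l-U_l^0)v\|\le2|v|_t$. Since $\operatorname{Prob}(\Omega^c)^{1/2}\le\varepsilon/t$ and $4\sqrt3+2\le9$, the inequality in (22) follows. The identity follows from $E\mathbf L=L$. □

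### 4.4 Error decomposition for the distributed algorithm

The algorithm is linear in the outputs. Write $\bar f_t=f^{\rm sig}+f^{\rm noise}$, where the two terms are computed from the outputs $f_\rho(x_z)$ and $\eta_z=y_z-f_\rho(x_z)$, respectively. We use only the following property of the noise:

$$
\text{given the inputs, }(\eta_z)_z\text{ is centered with covariance matrix}\preceq M_1^2I. \tag{23}
$$

Under (3) it holds with $M_1=M$. It gives

$$
E\|\bar f_t-f_\rho\|_\rho^2=E\|f^{\rm noise}\|_\rho^2+E\|f^{\rm sig}-Ef^{\rm sig}\|_\rho^2+\|Ef^{\rm sig}-f_\rho\|_\rho^2. \tag{24}
$$

**Proposition 1** *Assume (18), (23) and $\varepsilon\le\omega^{-2}$. Then*

$$
E\|f^{\rm noise}\|_\rho^2\le200\,M_1^2\,\mathcal N(1/t)/N.
$$

*If $f_\rho\in\mathcal H_K$, then also*

$$
E\|f^{\rm sig}-Ef^{\rm sig}\|_\rho^2\le400\,\|f_\rho\|_K^2\,\mathcal N(1/t)/N.
$$

*Proof.* Let $v$ run through an orthonormal basis of $\mathcal H_K$ consisting of eigenvectors of $L$. If $Lv=\sigma v$, then $\sum_{l<t}\|LP^lv\|_K\le\min\{1,t\sigma\}\le|v|_t$. Hence (22) gives, for $\mathbf M\in\{\mathbf L,L\}$,

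$$
\sum_v\Big(\sum_{l<t}\big(E\|\mathbf M^{1/2}U_lv\|^2\big)^{1/2}\Big)^2\le(1+9\varepsilon\omega^2)^2\sum_v|v|_t^2\le200\,\mathcal N(1/t). \tag{25}
$$

Apply (13) with $\chi_k=n^{-1}\sum_z\eta_z\mathbf k_z$. By (23),

$$
E\langle v,L^{1/2}f^{\rm noise}\rangle_K^2\le\frac{M_1^2}{N}E\Big\|\mathbf L^{1/2}\sum_lU_lv\Big\|^2.
$$

Minkowski's inequality and (25) prove the first claim.

Now let $f_\rho\in\mathcal H_K$. The noiseless local errors satisfy $\mathcal E_0=-\mathbf 1\otimes f_\rho$ and $\mathcal E_{k+1}=W_k(I-\mathbf L)\mathcal E_k$. Each step applies a contraction to every component and then forms convex combinations. Thus $\|\mathcal E_k^j\|_\infty\le\|\mathcal E_k^j\|_K\le\|f_\rho\|_K$.

Replace $x_z$ by an independent copy, and mark the resulting objects with a prime. Applying (13) to $\mathcal E-\mathcal E'$, with $\chi_k=(\mathbf L'-\mathbf L)\mathcal E_k'$, gives

$$
\big|\langle v,L^{1/2}(\bar{\mathcal E}_t-\bar{\mathcal E}_t')\rangle_K\big|\le\frac{\|f_\rho\|_K}{n\sqrt m}\sum_l\big(|\langle U_lv,\mathbf k_z\rangle|+|\langle U_lv,\mathbf k_z'\rangle|\big).
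$$

By the Efron–Stein inequality [1, Theorem 3.1], the variance of $\langle v,L^{1/2}f^{\rm sig}\rangle_K$ is at most half the sum over $z$ of the expected squares of these differences. Moreover,

$$
\sum_zE\langle U_lv,\mathbf k_z\rangle^2=nE\|\mathbf L^{1/2}U_lv\|^2,\qquad \sum_zE\langle U_lv,\mathbf k_z'\rangle^2=nE\|L^{1/2}U_lv\|^2.
$$

Minkowski's inequality and (25) prove the second claim. □

It remains to study the mean. Its leading deviation from $g_t$ comes from information returning to a machine it has already visited. For $k<k'$, let

$$
p_{k,k'}=m^{-1}\operatorname{Tr}(W_{k'-1}\cdots W_k).
$$

With $u_i=P^iL^{1/2}v$, define

$$
\mathcal T(v)=\frac1n\sum_{0\le k<k'<t}p_{k,k'}\Big\{\int u_{t-1-k'}(x)\,\langle K_x,P^{k'-k-1}K_x\rangle_K\,d_k(x)\,d\rho_X-\langle Lu_{t-1-k'},P^{k'-k-1}Ld_k\rangle_K\Big\}. \tag{26}
$$

Writing $\|\Lambda\|_1=\int\Lambda\,d\rho_X$, put

$$
\mathcal B=\max_{k<t}\ (k+1)\big(\|\Lambda d_k\|_\rho+\|\Lambda\|_1\|d_k\|_\rho\big).
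$$

**Proposition 2** *Assume (18) and $f_\rho\in\mathcal H_K$. For $\|v\|_K=1$ we have $|\mathcal T(v)|\le4\omega^2\mathcal B/(nt)$ and*

$$
\big|\langle v,L^{1/2}(Ef^{\rm sig}-g_t)\rangle_K+\mathcal T(v)\big|\le\frac{88\,\varepsilon\omega^3\mathcal B}{nt}+\frac{2\|f_\rho\|_K}{(Nt)^3}. \tag{27}
$$

*Proof.* The differences between the noiseless local iterates and $g_k$ satisfy the recursion preceding (13), with source

$$
\xi_k=\frac1n\sum_zd_k(x_z)\mathbf k_z-\mathbf 1\otimes Ld_k. \tag{28}
$$

Let $x_j$ be the first input of machine $j$ and $x_j'$ an independent copy. Let $\mathbf k_j,\mathbf k_j'$ be the corresponding vectors in $\mathbf H$. Let $U_l^{(j)}$ be $U_l$ computed with $x_j'$ in place of $x_j$, and put $Q_l^{(j)}=(U_l-U_l^{(j)})v$.

We have $E\langle U_lv,e_j\otimes Ld_k\rangle=E[\langle U_lv,\mathbf k_j'\rangle d_k(x_j')]$. Exchange $x_j$ and $x_j'$ in this expectation, and use the symmetry of $U_l$ in the inputs of each machine. Then (13) becomes

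$$
\langle v,L^{1/2}(Ef^{\rm sig}-g_t)\rangle_K=m^{-1/2}\sum_{j,l}E\big[\langle Q_l^{(j)},\mathbf k_j\rangle\,d_{t-1-l}(x_j)\big]. \tag{29}
$$

Put $H_j=n^{-1}(\mathbf k_j\mathbf k_j^*-\mathbf k_j'\mathbf k_j'^{\,*})$. By (14), $Q^{(j)}$ satisfies the equation of Lemma 3 with $b_i=H_jU_i^{(j)}v$. Define

$$
\widehat Q_l^{(j)}=-\sum_{i<l}\Psi(l,i)H_jU_i^0v.
$$

Substituting $\widehat Q^{(j)}$ for $Q^{(j)}$ in (29) gives exactly $-\mathcal T(v)$, with $k=t-1-l$ and $k'=t-1-i$.

Split $b_i=H_jU_i^0v+H_j(U_i^{(j)}-U_i^0)v$ and apply (20) to each part. On $\Omega$ this yields

$$
\|S_l^{-1}(Q_l^{(j)}-\widehat Q_l^{(j)})\|\le\sum_{i<l}\frac{4\varepsilon\omega\|S_iH_jU_i^0v\|+2\|S_iH_j(U_i^{(j)}-U_i^0)v\|}{l-i}. \tag{30}
$$

By (16), every $Y\in\mathbf H$ satisfies $|\langle Y,\mathbf k_j\rangle|\le\Lambda(x_j)^{1/2}\|S_l^{-1}Y\|$ and

$$
n\|S_iH_jY\|\le\Lambda(x_j)^{1/2}|\langle Y,\mathbf k_j\rangle|+\Lambda(x_j')^{1/2}|\langle Y,\mathbf k_j'\rangle|.
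$$

Let $Y_j$ be random vectors such that $(Y_j,x_j')$ is independent of $x_j$. The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
&m^{-1/2}\sum_jE\big[\Lambda(x_j)^{1/2}|d_k(x_j)|\,\|S_iH_jY_j\|\big]\\
&\qquad\le\frac{\|\Lambda d_k\|_\rho}{n}\Big(\sum_jE\langle Y_j,\mathbf k_j\rangle^2\Big)^{1/2}+\frac{\|\Lambda\|_1\|d_k\|_\rho}{n}\Big(\sum_jE\langle Y_j,\mathbf k_j'\rangle^2\Big)^{1/2}.
\end{aligned} \tag{31}
$$

For $Y_j=U_i^0v$, both square roots equal $\|LP^iv\|_K\le1/(i+1)$. For $Y_j=(U_i^{(j)}-U_i^0)v$, exchange $x_j$ and $x_j'$ again. The two sums become $E\|\mathbf M^{1/2}(U_i-U_i^0)v\|^2$ with $\mathbf M=L$ and $\mathbf M=\mathbf L$, respectively. By (22), their square roots are at most $9\varepsilon\omega/(i+1)$.

Two applications of (19) give

$$
\sum_{0\le i<l<t}\frac1{(t-l)(l-i)(i+1)}\le\frac{4\omega^2}{t}.
$$

Together with (17) and (31), this proves the bound on $\mathcal T(v)$. Together with (30) and (31), it bounds the contribution of $\Omega$ to the left side of (27) by $(4+18)\varepsilon\omega\cdot4\omega^2\mathcal B/(nt)$.

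On $\Omega^c$ we use $\|Q_l^{(j)}-\widehat Q_l^{(j)}\|\le2t$ and $\|d_k\|_\infty\le\|f_\rho\|_K$. By Lemma 2, this contribution is at most $2\sqrt m\,t^2\|f_\rho\|_K(Nt)^{-5}$. □

## 5 Proofs

**Proof of Theorem 1.** Take $\varepsilon=1/(4\omega^2)$. Since $\|\Lambda\|_\infty\le2G_1$ and $G_1\ge1$, condition (18) holds. Proposition 1 and (5) give $E\|f^{\rm noise}\|_\rho^2\le Ct^s/N$.

If $r\ge1/2$, then $\|f_\rho\|_K\le\|h\|_\rho$. In that case (12), (24) and Propositions 1 and 2 give

$$
E\|\bar f_t-f_\rho\|_\rho^2\le C\Big\{t^{-2r}+\frac{t^s}N+\omega^4\Big(\frac{\mathcal B}{nt}\Big)^2\Big\}. \tag{32}
$$

*Step 1. The case $1/2\le r\le1$.* Here $\mathcal B\le CG_1t^{1-r}$ by (12). The hypothesis on $n$ shows that the last term of (32) is at most $Ct^{-2r}$.

*Step 2. The case $r>1$.* We show that $\mathcal B\le CG_a$. Let $\psi_i(x)=\|P^iK_x\|_K^2\le1$. Since $(1-\sigma)^{2i}\le2/(1+(i+1)\sigma)$ on $[0,1]$, condition (5) gives

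$$
\int\psi_i\,d\rho_X=\operatorname{Tr}(LP^{2i})\le\alpha_i:=2C_0(i+1)^{s-1}.
$$

As $s\le a$, it follows that $\|\Lambda\|_1\le CG_a$.

Since $r-\theta\ge1$, we can write $d_k=L^\theta h_k$ with $\|h_k\|_\rho\le\|h\|_\rho/(k+1)$. Split $d_k$ spectrally at the eigenvalue $\alpha_i$. The lower part has $L^2_{\rho_X}$ norm at most $\alpha_i^\theta\|h_k\|_\rho$. Because $\theta\le1/2$, the upper part has $\mathcal H_K$ norm, and hence supremum norm, at most $\alpha_i^{\theta-1/2}\|h_k\|_\rho$. Using $\psi_i\le1$ for the first part and $\|\psi_i\|_\rho\le\alpha_i^{1/2}$ for the second, we obtain

$$
\|\psi_id_k\|_\rho\le2\alpha_i^\theta\|h_k\|_\rho\le C\,\frac{(i+1)^{a-1}}{k+1}.
$$

Multiplying by $2q_i$ and summing gives $\|\Lambda d_k\|_\rho\le CG_a/(k+1)$. Hence $\mathcal B\le CG_a$, and (9) follows from (32).

*Step 3. The case $r<1/2$.* Representation (13) with the source (28) remains valid:

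$$
L^{1/2}(f^{\rm sig}-g_t)=\sum_lL^{1/2}P^l\bar\xi_{t-1-l}+m^{-1/2}\sum_l(U_l-U_l^0)^*\xi_{t-1-l}=:I_1+I_2.
$$

By independence and (16),

$$
E\|\bar\xi_k\|_K^2\le\frac{\|d_k\|_\rho^2}{N},\qquad E\|S_l\xi_k\|^2\le\frac mn\|\Lambda\|_\infty\|d_k\|_\rho^2\le m\varepsilon^2\|d_k\|_\rho^2.
$$

Since $q_i\ge1/m$, we have $N\ge mG_1\ge t$. Therefore

$$
(E\|I_1\|_K^2)^{1/2}\le CN^{-1/2}\sum_{l<t}(l+1)^{-1/2}(t-l)^{-r}\le Ct^{-r}.
$$

By (21), (19) and $(t-l)^{-r}\le t^{1-r}/(t-l)$,

$$
\big(E\,\mathbf 1_\Omega\|I_2\|_K^2\big)^{1/2}\le C\varepsilon^2\omega\sum_{l<t}\frac{(t-l)^{-r}}{l+1}\le C\varepsilon^2\omega^2t^{-r}.
$$

Finally, (3) gives $\|f_\rho\|_\infty\le M$ and $\|g_k\|_K\le kM$. So $\|I_2\|_K\le4Mt^2$ always, and Lemma 2 gives $E\,\mathbf 1_{\Omega^c}\|I_2\|_K^2\le16M^2/N$. Combining these estimates with (12) proves (9). □

**Proof of Corollary 1.** Since $1-a\le(r-1)_+$, we have $G_1\le t^{1-a}G_a\le n_c$, so Theorem 1 applies. Also $\omega^2G_a/(nt)\le t^{-1-(r-1)_+}\le t^{-r}$. Now insert $t=t_*$ in (9). □

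**Proof of Theorem 2.** All examples are noiseless, and we bound the error from below by $\|E\bar f_t-f_\rho\|_\rho^2$.

*Step 1. Proof of (a).* Let $\pi=1/(2n\mathcal R_t)$ and $d=\lfloor\pi^{-s}\rfloor$. Take $\mathcal X=\{0,1,\dots,d\}$ and $K(x,x')=\mathbf 1_{x=x'\ne0}$. Give mass $\pi$ to each nonzero point and the remaining mass to $0$. Let $f_\rho=\pi^r(d\pi)^{-1/2}\mathbf 1_{x\ne0}$.

Then $\|f_\rho\|_\rho=\pi^r$, $\|h\|_\rho=1$ and $\mathcal N(\lambda)\le d(\pi/\lambda)^s\le\lambda^{-s}$. Also $|f_\rho|\le\sqrt2$, because $2r+s>1$. So the example belongs to $\mathcal P$.

Fix $x\ne0$, and let $n_j$ be the number of copies of $x$ on machine $j$. Expanding (1) along paths of the walk gives

$$
f_\rho(x)-\bar f_t(x)=f_\rho(x)\,E_X\prod_{k<t}\Big(1-\frac{n_{X_k}}n\Big).
$$

The product is nonnegative, and it equals $1$ if no visited machine holds $x$. Over the walk and the sample, this event has probability at least $1-\pi n\mathcal R_t=1/2$. This proves (11).

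*Step 2. The range of a homogeneous walk.* Let $w_b=W^b(j,j)=m^{-1}\operatorname{Tr}W^b$. This sequence is nonincreasing, and $q_i=w_{2\lfloor i/\tau\rfloor}$.

Before time $t$, the walk occupies $R=\lceil t/\tau\rceil$ successive positions of the Markov chain with matrix $W$. From its first visit to a machine onwards, this chain spends on average $\sum_{b<R}w_b$ of the next $R$ positions there. Counting the first $2R$ positions gives $\mathcal R_t\sum_{b<R}w_b\le2R$. Since $G_1\le\min\{\tau,t\}\sum_{b<R}w_b$, we obtain $\mathcal R_t\le4t/G_1$.

Under the hypothesis of (b), inequality (11) now gives

$$
n\ge c_1G_1 \tag{33}
$$

with $c_1=c_1(A,r)>0$. This proves (b) for $r\le1$. From now on let $r>1$.

*Step 3. Return probabilities.* For $y\ge1$, let $\Gamma(y)=\sum_{0\le i<\min\{y,t\}}q_i$. Monotonicity of $q_i$ gives

$$
\Gamma(2y)\le2\Gamma(y),\qquad \sum_{i<t}q_i(1-\sigma)^{2i}\le2\Gamma(1/\sigma),\qquad \frac{\Gamma(t)}t\le\frac{\Gamma(y)}y\quad(y\le t), \tag{34}
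$$

where $0<\sigma\le1$.

Call $k$ *early* if $(k\bmod\tau)<\tau/2$. At least half the integers in any initial segment $\{0,1,\dots,k_0\}$ are early. For early $k$, the product $W_{k+i-1}\cdots W_k$ contains at most $\lfloor1/2+i/\tau\rfloor\le\lfloor2i/\tau\rfloor$ factors $W$. Hence $p_{k,k+i}\ge q_{2i}$. The last condition in the definition of homogeneity gives $p_{k,k+1}\ge1/2$. So for early $k$ and every integer $T'\ge1$,

$$
\Gamma(2T'+2)\le2+2\sum_{i=1}^{T'}q_{2i}\le6\sum_{i=1}^{T'}p_{k,k+i}. \tag{35}
$$

*Step 4. An example with three spectral scales.* Let $\delta=c_2\omega^{-7}$, where $c_2\le1/3$ will be chosen in terms of $c_1$. Choose $T\in\{1,\dots,t\}$ maximizing $T^{a-1}\Gamma(T/\delta)$, and set

$$
d=\lfloor T^s\rfloor,\qquad \alpha=\frac dT,\qquad \zeta^2=\frac1{2\alpha t},\qquad \nu=\begin{cases}\alpha,&r\le3/2,\\1,&r>3/2.\end{cases}
$$

We have $T^{s-1}/2\le\alpha\le1$. For large $N$ it follows that $\delta\alpha t\ge\delta t^s/2\ge2$.

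Use the linear kernel on a finite subset of $\mathbb R^{d+2}$, with orthonormal basis $v_0,v_*,v_1,\dots,v_d$, and the following distribution.

| Points | Total mass |
|---|---|
| $\sqrt\delta\,(v_0\pm v_i)+\zeta v_*$, $1\le i\le d$, equally likely | $\alpha/2$ |
| $\sqrt\delta\,v_0-\zeta v_*$ | $\alpha/2$ |
| $\sqrt\delta\,v_0$ | $\nu-\alpha$ |
| $0$ | $1-\nu$ |

Then $K(x,x)\le3\delta$. The operator $L$ is diagonal in this basis, with eigenvalues

$$
\sigma_0=\delta\nu,\qquad \sigma_*=\frac1{2t},\qquad \sigma_1=\dots=\sigma_d=\frac{\delta}{2T}.
$$

In particular $\mathcal N(\lambda)\le3\lambda^{-s}$. Take $f_\rho=\sigma_0^{r-1/2}v_0$, viewed as a linear function. It has $\|h\|_\rho=1$, and it takes the value $F=\sigma_0^r/\sqrt\nu\le1$ at every nonzero point. So this example also belongs to $\mathcal P$.

Put

$$
\Theta=\frac{\delta F\sqrt\alpha\,\Gamma(T/\delta)}{\sigma_0}=\delta^r\alpha^\theta\,\Gamma(T/\delta).
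$$

The choice of $T$ and the inequality $\Gamma(i/\delta)\ge iq_{i-1}$ for $i\le t$ imply

$$
\Theta\ge\frac{\delta^r}2\max_{1\le i\le t}i^aq_{i-1}\ge\frac{\delta^rG_a}{2\omega}. \tag{36}
$$

*Step 5. The leading term.* Evaluate (26) at $v=v_*$. The second term in braces vanishes by orthogonality. In the first term, the contributions of $v_0$ and $v_*$ to $\langle K_x,P^{k'-k-1}K_x\rangle_K$ cancel between the first two rows of the table. What remains is

$$
\mathcal T(v_*)=\frac{\delta F\sqrt\alpha}{4nt}\sum_{k<k'<t}p_{k,k'}(1-\sigma_*)^{t-1-k'}(1-\sigma_1)^{k'-k-1}(1-\sigma_0)^k.
$$

All summands are nonnegative. Keep those with $k$ early, $k<1/(2\sigma_0)$ and $k'-k\le T':=\lfloor\min\{T/\delta,t/2\}\rfloor$. These satisfy $k'<t$, because $1/(2\sigma_0)\le t/4$. Each of the three powers is then at least $1/2$, and there are at least $1/(4\sigma_0)$ admissible values of $k$. By (35),

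$$
\mathcal T(v_*)\ge\frac{\Theta}{768\,nt}. \tag{37}
$$

*Step 6. The remainder.* We have $1/\sigma_0\le1/(\delta\alpha)\le\min\{T/\delta,t\}$. By (34),

$$
\zeta^2\Gamma(t)\le\frac\delta2\,\Gamma\Big(\frac1{\delta\alpha}\Big)\le\frac\delta2\,\Gamma(T/\delta).
$$

Using (34) again, we find $\Lambda\le13\,\delta\,\Gamma(T/\delta)$ on the first two rows of the table.

The third row has positive mass only if $r>3/2$. There $\Lambda\le4\delta\Gamma(1/\delta)$. In this case $a-1=(s-1)/2$, so the choice of $T$ gives $\Gamma(1/\delta)\le\sqrt{2\alpha}\,\Gamma(T/\delta)$.

In both cases $\|\Lambda\|_1\le\|\Lambda\|_\rho\le19\,\delta\sqrt\alpha\,\Gamma(T/\delta)$. Since $(k+1)\|d_k\|_\infty\le F/\sigma_0$, we conclude that $\mathcal B\le38\,\Theta$.

By (33), $\|\Lambda\|_\infty\le6\delta G_1\le6\delta n/c_1$. So, for small $c_2$ and large $N$, condition (18) holds with $\varepsilon=(216c_2/c_1)^{1/2}\omega^{-3}$. Fix $c_2$ so small that the first term on the right of (27) is at most a quarter of the right side of (37). By (36) and $G_a\ge1$, the same is true of the second term for large $N$.

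Finally, $g_t-f_\rho$ is a multiple of $v_0$, so it has no component along $v_*$. Proposition 2, (36) and (37) give

$$
\|E\bar f_t-f_\rho\|_\rho\ge\frac{\Theta}{1536\,nt}\ge\frac{c_2^r\,G_a}{3072\,\omega^{7r+1}\,nt}.
$$

By hypothesis, the left side is at most $\sqrt A\,(2/t)^r$. Hence $n\ge c\,\omega^{-7r-1}t^{r-1}G_a$, which proves (b). □

**Proof of Corollary 2.** Let $t=t_*$ and $\tau=\lfloor n/(2304\,\omega^5)\rfloor$. If $\tau\ge1$, averaging every $\tau$ steps gives $G_1\le\tau+t/m$. For large $N$ we have $N\ge2304\,\omega^5t$, so Corollary 1 applies. The number of rounds is at most $1+t/\tau$.

If $\tau=0$, average at every step. This uses $O(t)=O(\omega^5t/n)$ rounds and reproduces the centralized algorithm, to which Corollary 1 applies with $m=1$.

Conversely, a schedule with $R$ rounds has $\mathcal R_t\le R$ for every $t$. The lower bound follows from (11). □

**Proof of Theorem 3.** The algorithm does not depend on the order of the points within a machine. We may therefore draw $n^*$ labeled points on each machine and retain the labels on an independent, uniformly random subset of size $n$. Let $\iota_z$ indicate a retained label, and put $\gamma=n^*/n$. The modified output differs from $f_\rho(x_z)$ by

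$$
\eta_z=\gamma\iota_z\big(y_z-f_\rho(x_z)\big)+(\gamma\iota_z-1)f_\rho(x_z).
$$

Given the inputs, these two random vectors are centered and uncorrelated. The first has covariance at most $\gamma M^2I$. The second vanishes if $n^*=n$. Otherwise, on each machine $(\gamma\iota_z)_z$ has covariance

$$
(\gamma-1)\frac{n^*}{n^*-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n^*}\Big)\preceq2\gamma I.
$$

Thus (23) holds with $M_1^2=3\gamma M^2$.

Apply Section 4 to the $mn^*$ inputs. The bound for the noise term contains the factor $M_1^2/(mn^*)=3M^2/N$. All other estimates in the proof of Theorem 1 concern $f^{\rm sig}$, which is now the noiseless estimator with $n^*$ points per machine. This proves the upper bounds.

The proof of Theorem 2 uses only $E\bar f_t=Ef^{\rm sig}$, so it applies with $n^*$ in place of $n$. In part (b) we may assume $n^*\le n_c=O(N)$, since otherwise there is nothing to prove. Then $\log(emn^*t)=O(\log N)$, and the requirements that $N$ be large are met as before. □
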